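# A Direct Proof of Implicit Alignment in Masked Pretraining (MPT)

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pretraining (MPT) learns representations by predicting the hidden part of a sample from its visible part. The main theorem of Zhang, Zhou, Wang and Wang (2026) links this task to contrastive learning: the reconstruction loss controls the alignment loss of inputs that share a target. The existing proof passes through a pseudo-inverse encoder, an asymmetric alignment loss and a trace inequality on the mask graph. In this paper, we prove the theorem with one application of the squared triangle inequality at the shared target. The proof gives the same constants and removes both the pseudo-inverse assumption and its error term. Furthermore, a bias-variance identity improves the bound by a factor of two, which is optimal. As applications, we treat the $l_1$ and cross-entropy losses and give a short derivation of a downstream guarantee.

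## 1. Introduction

Two families of objectives dominate self-supervised learning. Contrastive methods pull related views together explicitly (Chen et al., 2020), while masked methods train a network to fill in missing content (Devlin et al., 2019; He et al., 2022). Although a masked objective never compares two inputs, it also yields features that transfer well.

To explain this, Zhang et al. (2022, 2026) regard two unmasked views with a common masked view as a positive pair. Their main theorem bounds the reconstruction loss from below by the alignment loss of such pairs, and their downstream guarantees rest on it. Their proof first aligns each prediction with the output of an auxiliary autoencoder, whose error enters the bound. A matrix argument then converts this into alignment between two predictions.

In this paper, we compare the two predictions directly. On average, each is at squared distance $\mathcal L_{\rm MPT}$ from their common target, so they are at squared distance at most $4\mathcal L_{\rm MPT}$ from each other. For normalized outputs, this statement is the theorem. We proceed as follows:

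- In Section 2, we review earlier work, and in Section 3, we fix the setting and the statement to be proved.
- In Section 4, we prove the main theorem (Theorem 1). We then find the optimal constant and treat other losses.
- In Section 5, we derive consequences for encoder features and downstream classification.

*Remark.* The main theorem and the notion of mask-induced positive pairs are due to Zhang et al. (2022, 2026). So is the intuition that a shared target draws two outputs together. Our contribution is to show that this intuition is already a complete proof. Theorem 1 uses only the definitions in Section 3, and none of the later results.

## 2. Related Work

We discuss earlier derivations of implicit alignment, and then the origin of the tools we use.

*Connections between Masked and Contrastive Pretraining.* The alignment theorem first appears as Theorem 3.4 of Zhang et al. (2022), and again with the same argument as Theorem 4 of Zhang et al. (2026). Wang et al. (2024) adapt it to graph masked autoencoders, keeping the pseudo-inverse assumption and the intermediate asymmetric loss. Huang et al. (2023, Appendix G.1) invoke it to extend their generalization theory to masked autoencoders. Kong and Zhang (2023) also use an approximate inverse, to rewrite masked image modeling in Siamese form. We know of no earlier proof of the theorem that avoids the auxiliary autoencoder.

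*Elementary Tools in Self-Supervised Learning Theory.* Comparing two objects through a common third one is a standard device. For example, HaoChen et al. (2021) use it to bound the label disagreement of two augmentations of one image. Section 5 borrows their least-squares form of the spectral contrastive loss and their majority-vote step. The identity in Section 4.2 is the classical bias-variance decomposition (Geman et al., 1992), conditioned on the target. MV-JEPA (2026, Section 4.2) uses the same decomposition, with one prediction and several targets, to exhibit a pairwise alignment term.

## 3. Mathematical Formulation for Masked Pretraining

We adopt the setting of Zhang et al. (2026). A random mask splits a sample $\bar x$ with $K$ patches into an unmasked view $x_1$ with $n_1$ patches and a masked view $x_2$ with $n_2=K-n_1$ patches. The views range over finite sets and have joint law $\mathcal M$. Views of probability zero are discarded, and $\|\cdot\|$ is the Euclidean norm.

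An encoder $f$ and a decoder $g$ form the model $h=g\circ f$, with reconstruction loss

$$
\mathcal L_{\rm MPT}(h)=\mathbb E\|h(x_1)-\hat x_2\|^2. \tag{1}
$$

Here $\hat x_2$ is $x_2$ scaled to unit norm. Theorems 1 and 2 use only that $\hat x_2$ is a function of $x_2$. We call a map *normalized* if all its values are unit vectors.

*Positive Pairs.* The law of a positive pair and the alignment loss are

$$
\mathcal A(x_1,x_1^+)=\mathbb E_{x_2}\big[\mathcal M(x_1|x_2)\,\mathcal M(x_1^+|x_2)\big],
\qquad
\mathcal L_{\rm align}(h)=-\mathbb E_{(x_1,x_1^+)\sim\mathcal A}\,h(x_1)^\top h(x_1^+). \tag{2}
$$

That is, we draw $x_2$ and then draw $x_1$ and $x_1^+$ independently from $\mathcal M(\cdot|x_2)$. In particular, both $(x_1,x_2)$ and $(x_1^+,x_2)$ have law $\mathcal M$.

*The Statement to Be Proved.* Zhang et al. (2026, Assumption 1) posit a pseudo-inverse encoder $f_g$ such that $h_g=g\circ f_g$ attains the best autoencoding error $\varepsilon(g)=\mathbb E\|h_g(x)-x\|^2\ge0$. The result they call their main theorem (Theorem 4, in their Section 4.1) is

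$$
\mathcal L_{\rm MPT}(h)\ \ge\ \tfrac12\mathcal L_{\rm align}(h)-\varepsilon(g)+\text{const}. \tag{3}
$$

Their proof (Appendix A.1 there) takes $h$ and $h_g$ to be normalized and obtains $\text{const}=\frac12$. The value matters, because it makes zero reconstruction and autoencoding errors force perfect alignment. We therefore prove Eq. (3) with this value.

## 4. A Shared Target Suffices for Implicit Alignment

In Section 4.1, we prove the main theorem. In Section 4.2, we compute the exact gap between the two losses. In Section 4.3, we apply the argument of Section 4.1 to other objectives.

### 4.1 Pixel-wise Alignment Follows from One Triangle Inequality

**Theorem 1.** *For every normalized $h$,*

$$
\mathcal L_{\rm MPT}(h)\ \ge\ \tfrac12\mathcal L_{\rm align}(h)+\tfrac12 .
$$

*Since $\varepsilon(g)\ge0$, this implies Eq. (3) with $\text{const}=\frac12$.*

**Proof.**

$$
\begin{aligned}
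2+2\mathcal L_{\rm align}(h)
&=\mathbb E\|h(x_1)-h(x_1^+)\|^2
&&(h\text{ is normalized})\\
&\le 2\,\mathbb E\|h(x_1)-\hat x_2\|^2+2\,\mathbb E\|h(x_1^+)-\hat x_2\|^2
&&(\|a-b\|^2\le2\|a\|^2+2\|b\|^2)\\
&=4\,\mathcal L_{\rm MPT}(h).
&&((x_1,x_2)\text{ and }(x_1^+,x_2)\text{ have law }\mathcal M)
\end{aligned}
$$

∎

*Comparison to the Earlier Proof.* The argument of Zhang et al. (2022, 2026) has five steps:

1. Apply the squared triangle inequality to $h(x_1)$ and $h_g(x_2)$ at the target, at the cost of $\varepsilon(g)$.
2. Expand the squared distance between unit vectors, which gives the asymmetric loss $-\mathbb E\,h(x_1)^\top h_g(x_2)$.
3. Write this loss as $-\operatorname{tr}(H_g^\top\bar A_MH)$, using degree-weighted output matrices $H,H_g$ and the normalized adjacency matrix $\bar A_M$ of the mask graph.
4. Bound the trace by $\frac12(\|\bar A_MH\|_F^2+\|H_g\|_F^2)$.
5. Expand $\bar A_M^\top\bar A_M$ and $HH^\top$ entry by entry to recover $\mathcal L_{\rm align}(h)$.

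Our proof performs only the first two steps, with $h(x_1^+)$ in place of $h_g(x_2)$. Steps 3 to 5 serve to eliminate $h_g$, so they disappear together with the pseudo-inverse assumption.

### 4.2 Reconstruction Equals Alignment Plus a Bias Term

The proof above did not use the conditional independence of $x_1$ and $x_1^+$. Using it gives an identity.

**Theorem 2.** *Let $\mu(x_2)=\mathbb E[h(x_1)\,|\,x_2]$. For every $h$,*

$$
\mathcal L_{\rm MPT}(h)=\mathbb E\|h(x_1)\|^2+\mathcal L_{\rm align}(h)+\mathbb E\|\mu(x_2)-\hat x_2\|^2. \tag{4}
$$

*In particular, every normalized $h$ satisfies*

$$
\mathcal L_{\rm MPT}(h)\ \ge\ 1+\mathcal L_{\rm align}(h), \tag{5}
$$

*and the right-hand side cannot be multiplied by any universal constant larger than $1$.*

This and the remaining results are proved in Appendix A. Eq. (5) doubles the lower bound of Theorem 1. It can also be obtained by applying steps 3 to 5 above to $\hat x_2$ instead of $h_g(x_2)$, but Eq. (4) needs no matrices and identifies the gap.

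*Unnormalized Outputs.* The printed statement of Eq. (3) in Zhang et al. (2026) does not repeat the normalization of $h$ used in its proof. Appendix A.1 also covers the reading in which only the targets are normalized. There, Eq. (3) holds without $\varepsilon(g)$ and with $\text{const}=\frac13$, and equality can occur.

### 4.3 The Same Argument Covers the $l_1$ and Cross-Entropy Losses

SimMIM (Xie et al., 2022) minimizes $\mathcal L_{\rm SimMIM}=\frac1{n_2}\mathbb E\|h(x_1)-x_2\|_1$. Token-based methods predict a distribution $p_k(\cdot|x_1)$ for the $k$-th masked token $x_{2,k}$ and minimize $\mathcal L_{\rm CE}=-\mathbb E\sum_k\log p_k(x_{2,k}|x_1)$. Zhang et al. (2026) prove their theorem for the squared loss, and discuss cross-entropy through a spectral surrogate. The triangle inequality applies to both objectives directly.

**Proposition 3.** *With ${\rm TV}$ denoting total variation distance,*

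$$
\frac1{n_2}\mathbb E\|h(x_1)-h(x_1^+)\|_1\le2\mathcal L_{\rm SimMIM},
\qquad
\mathbb E\sum_k{\rm TV}\big(p_k(\cdot|x_1),\,p_k(\cdot|x_1^+)\big)\le2\mathcal L_{\rm CE}.
$$

## 5. Consequences for Downstream Generalization

We now remove the pseudo-inverse encoder from the principal applications of the main theorem. Section 5.1 passes from outputs to features, and Section 5.2 passes from features to classification.

### 5.1 Alignment in the Feature Space

As in the corresponding proofs of Zhang et al. (2026), we take both $f$ and $h$ to be normalized. We need only one half of their bi-Lipschitz condition:

$$
\|z-z'\|^2\le L\,\|g(z)-g(z')\|^2\quad\text{for all }z,z'\text{ in the range of }f. \tag{6}
$$

Let $x_1^-$ be an independent copy of $x_1$, and put $\mathcal L_{\rm unif}(f)=\mathbb E\,(f(x_1)^\top f(x_1^-))^2$. Their uniformity-enhanced loss and the spectral contrastive loss of HaoChen et al. (2021) are

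$$
\mathcal L_{\text{U-MPT}}(h)=\mathcal L_{\rm MPT}(h)+\tfrac1{4L}\mathcal L_{\rm unif}(f),
\qquad
\mathcal L_{\rm SCL}(f)=2\mathcal L_{\rm align}(f)+\mathcal L_{\rm unif}(f).
$$

**Corollary 4.** *If $f$ and $h$ are normalized and Eq. (6) holds, then*

$$
\mathcal L_{\rm MPT}(h)\ge\frac{1+\mathcal L_{\rm align}(f)}{L},
\qquad
\mathcal L_{\text{U-MPT}}(h)\ge\frac1{4L}\mathcal L_{\rm SCL}(f)+\frac1{2L}.
$$

This recovers Corollary 5 and Theorem 8 of Zhang et al. (2026) without $\varepsilon(g)$. Their Theorem 8 prints the additive constant as $\frac12$, which should read $\frac1{2L}$ (see Appendix A.3).

### 5.2 A Guarantee on Downstream Classification

Let $y(\bar x)$ and $y(x_1)$ be the labels of samples and of unmasked views, and let $d_x=\Pr(x_1=x)$. We use three quantities that do not depend on the model:

$$
\alpha=\Pr\big(y(x_1)\ne y(\bar x)\big),\qquad
\beta=\Pr\big(y(x_1)\ne y(x_1^+)\big),\qquad
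S=\sum_{x,x'}\frac{\mathcal A(x,x')^2}{d_xd_{x'}}.
$$

The linear classifier $p_f(x)$ chooses a class $j$ that maximizes

$$
s_j(x)=f(x)^\top\,\mathbb E\big[f(x_1^-)\,\mathbf 1\{y(x_1^-)=j\}\big].
$$

The ensembled predictor $p_f'(\bar x)$ returns a most probable value of $p_f(x_1)$ given $\bar x$. Ties are broken by any fixed rule.

**Theorem 5.** *Under the hypotheses of Corollary 4,*

$$
\Pr\big(p_f'(\bar x)\ne y(\bar x)\big)\le 8L\,\mathcal L_{\text{U-MPT}}(h)+2\alpha+8\beta+2(S-2).
$$

*Suppose in addition that $n_2\ge n_1$, and that the masked positions form a uniformly random $n_2$-subset independent of $\bar x$. Then $\beta\le4\alpha$, so the label terms total at most $34\alpha$.*

*Comparison to the Earlier Guarantee.* Theorem 9 of Zhang et al. (2026) has this form, and its proof arrives at $128L\,\mathcal L_{\text{U-MPT}}(h)+80\alpha+128L\varepsilon(g)+\text{const}$. Our statement differs in two respects.

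First, $s_j$ weights each class mean by its class probability. These are the weights $U^\top C$ that their proof identifies with the mean classifier, and the two classifiers agree for balanced classes. We make no claim about unweighted means of unbalanced classes.

Second, their proof uses $\beta\le2\alpha$. This holds for two views of one sample, but it can fail for the pairs of Eq. (2), as Appendix A.4 shows. The last part of Theorem 5 supplies a replacement for mask ratios of at least one half.

## 6. Conclusion

In this work, we derived the implicit alignment theorem for masked pretraining from one triangle inequality at the shared target, with its original constants and no pseudo-inverse encoder. The same argument applies to the $l_1$ and cross-entropy objectives. For the squared loss, a bias-variance identity gives the optimal constant, and the resulting feature-space and downstream bounds contain no autoencoding error.

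## Appendix A. Proofs

Theorem 1 was proved in full in Section 4.1. Here we prove the additional results.

### A.1 Proof of Theorem 2

**Proof.** Write $\mu=\mu(x_2)$. Conditioning on $x_2$ gives

$$
\mathbb E\,h(x_1)^\top\hat x_2=\mathbb E\,\mu^\top\hat x_2,
\qquad
\mathcal L_{\rm align}(h)=-\mathbb E\|\mu\|^2,
$$

where the second equality uses conditional independence. Hence

$$
\mathcal L_{\rm MPT}(h)
=\mathbb E\|h(x_1)\|^2-2\,\mathbb E\,\mu^\top\hat x_2+\mathbb E\|\hat x_2\|^2
=\mathbb E\|h(x_1)\|^2-\mathbb E\|\mu\|^2+\mathbb E\|\mu-\hat x_2\|^2 .
$$

This is Eq. (4), and Eq. (5) follows by dropping the last term.

For optimality, let a sample consist of two independent patches, each uniform on $\{(1,0),(2,0)\}$, and mask one at random. Then $x_1$ and $x_2$ are independent and $\hat x_2=(1,0)$. Let $h$ send the two values of $x_1$ to $(\cos\theta,\pm\sin\theta)$. As $\theta\to0$,

$$
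\frac{\mathcal L_{\rm MPT}(h)}{1+\mathcal L_{\rm align}(h)}=\frac{2-2\cos\theta}{1-\cos^2\theta}=\frac2{1+\cos\theta}\to1 .
$$

∎

*Unnormalized Outputs.* For any $h$, we have $\mathbb E\|h(x_1)\|^2+\mathcal L_{\rm align}(h)=\frac12\mathbb E\|h(x_1)-h(x_1^+)\|^2\ge0$. With $\|\hat x_2\|=1$, Eq. (4) therefore gives

$$
\mathcal L_{\rm MPT}(h)-\tfrac12\mathcal L_{\rm align}(h)
\ge\mathbb E\big[\|\mu-\hat x_2\|^2+\tfrac12\|\mu\|^2\big]
=\tfrac32\,\mathbb E\big\|\mu-\tfrac23\hat x_2\big\|^2+\tfrac13\ \ge\ \tfrac13 .
$$

Equality holds when the target is constant and $h\equiv\frac23\hat x_2$.

*The Companion Bound for Masked Views.* The proof in Zhang et al. (2026) also records a bound that is not part of their theorem's statement. It concerns $x_2,x_2^+$ drawn independently given $x_1$. As in that proof, let $h$ and $h_g$ be normalized and identify $x_2$ with $\hat x_2$. Apply Eq. (5) with the two views exchanged, taking $h_g$ as the model and $h(x_1)$ as the target. This gives their bound:

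$$
1-\mathbb E\,h_g(x_2)^\top h_g(x_2^+)\le\mathbb E\|h_g(x_2)-h(x_1)\|^2\le2\varepsilon(g)+2\mathcal L_{\rm MPT}(h).
$$

### A.2 Proof of Proposition 3

**Proof.** For the first bound, take expectations in

$$
\|h(x_1)-h(x_1^+)\|_1\le\|h(x_1)-x_2\|_1+\|h(x_1^+)-x_2\|_1 .
$$

For the second, let $\delta_t$ be the point mass at a token $t$. Every distribution $p$ satisfies ${\rm TV}(p,\delta_t)=1-p(t)\le-\log p(t)$. The triangle inequality at $\delta_{x_{2,k}}$ then gives

$$
{\rm TV}\big(p_k(\cdot|x_1),p_k(\cdot|x_1^+)\big)\le-\log p_k(x_{2,k}|x_1)-\log p_k(x_{2,k}|x_1^+).
$$

Sum over $k$ and take expectations. ∎

### A.3 Proof of Corollary 4

**Proof.** By normalization, Eq. (6) and Eq. (5),

$$
1+\mathcal L_{\rm align}(f)=\tfrac12\mathbb E\|f(x_1)-f(x_1^+)\|^2
\le\tfrac L2\,\mathbb E\|h(x_1)-h(x_1^+)\|^2
=L\big(1+\mathcal L_{\rm align}(h)\big)\le L\,\mathcal L_{\rm MPT}(h).
$$

Since $\mathcal L_{\rm MPT}(h)\ge0$, it follows that

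$$
\mathcal L_{\rm SCL}(f)+2\le2L\,\mathcal L_{\rm MPT}(h)+\mathcal L_{\rm unif}(f)\le4L\,\mathcal L_{\text{U-MPT}}(h). \tag{7}
$$

∎

The constant $\frac1{2L}$ cannot be increased. Let all views equal one unit vector, and let $f$, $f_g$ and $g$ be the identity, which is $L$-bi-Lipschitz for every $L\ge1$. Then $\varepsilon(g)=0$, $\mathcal L_{\rm SCL}(f)=-1$ and $\mathcal L_{\text{U-MPT}}(h)=\frac1{4L}$, so equality holds in Eq. (7).

### A.4 Proof of Theorem 5

**Proof.** Define

$$
r(x,x')=\frac{\mathcal A(x,x')}{d_xd_{x'}}-f(x)^\top f(x'),
\qquad
\Delta(x)=\mathbb E\,r(x,x_1^-)^2 .
$$

Expanding the square and using Eq. (7),

$$
\mathbb E\,\Delta(x_1)=S+\mathcal L_{\rm SCL}(f)\le4L\,\mathcal L_{\text{U-MPT}}(h)+S-2. \tag{8}
$$

Let $q_j(x)=\Pr(y(x_1^+)=j\,|\,x_1=x)$ and $b(x)=1-q_{y(x)}(x)$, so that $\mathbb E\,b(x_1)=\beta$. Since $\Pr(x_1^+=x'\,|\,x_1=x)=\mathcal A(x,x')/d_x$, we have

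$$
q_j(x)-s_j(x)=\mathbb E\big[r(x,x_1^-)\,\mathbf 1\{y(x_1^-)=j\}\big].
$$

Suppose that a view $x$ has label $i$ and $p_f(x)=j\ne i$. Then $s_j(x)\ge s_i(x)$, $q_i(x)=1-b(x)$ and $q_j(x)\le b(x)$. Using $|r|\le(1+r^2)/2$, we obtain

$$
1-2b(x)\le\big(q_i(x)-s_i(x)\big)-\big(q_j(x)-s_j(x)\big)\le\mathbb E\,|r(x,x_1^-)|\le\frac{1+\Delta(x)}2 .
$$

Thus the nonnegative function $\Delta+4b$ is at least $1$ on every misclassified view, and

$$
\Pr\big(p_f(x_1)\ne y(x_1)\big)\le\mathbb E\,\Delta(x_1)+4\beta .
$$

If $p_f'(\bar x)\ne y(\bar x)$, then $p_f(x_1)\ne y(\bar x)$ with probability at least $\frac12$ given $\bar x$. Therefore

$$
\Pr\big(p_f'(\bar x)\ne y(\bar x)\big)\le2\Pr\big(p_f(x_1)\ne y(\bar x)\big)\le2\big(\alpha+\mathbb E\,\Delta(x_1)+4\beta\big),
$$

and Eq. (8) gives the first claim.

For the second claim, form a view $z$ by keeping a uniformly random $n_1$-subset of the patches of $x_2$, using independent randomness. The positions of $z$ form a uniform $n_1$-subset independent of $\bar x$, so $(\bar x,z)$ has the same law as $(\bar x,x_1)$. Comparing both labels with $y(\bar x)$ gives $\Pr(y(x_1)\ne y(z))\le2\alpha$. Because $z$ is generated from $x_2$ alone, $(x_1^+,z)$ has the same law as $(x_1,z)$. Hence

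$$
\beta\le\Pr\big(y(x_1)\ne y(z)\big)+\Pr\big(y(x_1^+)\ne y(z)\big)\le4\alpha .
$$

∎

Some condition on the masks is needed for the second claim. Take distinct patches $u,v$ and two equally likely samples $(u,u,u)$ and $(u,v,v)$ with different labels, and mask one position uniformly at random. The presence of $v$ in the unmasked view determines the label, so labeling views in this way gives $\alpha=0$. However, the two samples share their masked view when the first position is hidden, so $\beta>0$.
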